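\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QE}{\mathtt{QuantEst}}

\title{Quantile Bandits with 1-bit Feedback:\\ A Short and Self-Contained Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the problem of finding an arm with a near-highest quantile when each pull reveals a single bit. \citet{LS25} gave an elimination algorithm for this problem with an instance-dependent bound on its sample complexity. We prove that bound from first principles, with the same gaps and no additional assumptions. The original proof imports a multi-stage noisy binary search algorithm. We show that a single multiplicative-weights loop suffices, and analyze it with one supermartingale and Markov's inequality. We then write the elimination algorithm in integer indices, where both elimination and stopping follow from one inequality that holds for active and eliminated arms alike. We also repair a boundary case in which the original algorithm returns no arm.
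\end{abstract}

\section{Introduction}

In best arm identification (BAI), a learner samples from several unknown reward distributions, called arms, until it can name a good one. \citet{LS25} studied a version of this problem with two features:
\begin{itemize}
\item[(i)] arms are ranked by their $q$-quantiles, which suits applications where risk matters;
\item[(ii)] the learner receives only one bit about each reward, which suits applications where communication is expensive.
\end{itemize}
Their main result is that an $\epsilon$-optimal arm can be found with roughly $\sum_k \Delta_k^{-2}$ pulls, up to one logarithmic factor, for suitable gaps $\Delta_k$.

Their proof has two parts. The probabilistic part is taken from the noisy binary search theorem of \citet{GP24}. The deterministic part is a sequence of lemmas on quantile bounds, elimination and termination. This paper gives a short proof of each part, and no cited result is used in either. The setup is given in Section~\ref{sec:setup}, and Section~\ref{sec:contrib} explains what is simplified. We begin with the work on which our argument builds.

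\subsection{Related Work}

\textbf{Quantile bandits.}
Successive elimination for BAI goes back to \citet{EMM02}. Quantile BAI with fully observed rewards was studied by \citet{SBWH15}, \citet{NKSS21} and \citet{HR22}. The elimination algorithm and the gaps used here are those of \citet{LS25}. We also keep two ideas from their analysis: the largest lower confidence bound never decreases, and an arm attaining it can stand in for an eliminated arm in the stopping test.

\textbf{Communication-constrained bandits.}
\citet{HYF22} studied regret minimization with a few bits per reward, and \citet{LSTTD26} recently studied 1-bit BAI for means under a variance assumption. Neither treats the quantile objective, and we know of no proof of the theorem of \citet{LS25} other than their own.

\textbf{Noisy binary search.}
Querying the median of a weight vector and reweighting the two sides is due to \citet{Hor63} and \citet{BZ74}. Tracking the reciprocal of the target's weight is a classical way to analyze this scheme at a fixed noise level, and is associated with the latter paper. \citet{KK07} introduced the monotone model needed here, in which queries near the target may carry almost no information. Their multiplicative-weights algorithm uses damped updates, and the median visited interval is one of its candidate answers. For $N$ intervals, accuracy $\gamma$ and error probability $\beta$, their approach gives $O(\gamma^{-2}\log N\log(1/\beta))$ queries, whereas the bandit bound needs $O(\gamma^{-2}\log(N/\beta))$.

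\citet{GP24} obtained the latter rate, with a sharp leading constant. They show that a Bayesian learner spends a small fraction of its steps on acceptable intervals. They then extract a shortlist, search it recursively, and test the resulting candidates. We take from them the fractional treatment of the median interval and the comparison of the target's weight with a count of visits. At target level $1/2$, our loop is their Bayesian learner with a smaller step size. Our observation is that a small enough step makes a \emph{majority} of the visits acceptable with high probability, so that all the later stages can be dropped. We lose their sharp constant, which the bandit bound does not use.

\section{Problem Setup and Contributions}

\subsection{Problem Setup}
\label{sec:setup}

\textbf{Arms and quantile rewards.}
Each arm $k\in\A=\{1,\dots,K\}$ has an unknown CDF $F_k$, and every pull of $k$ draws a fresh reward from $F_k$. The lower and upper quantile functions are
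\[
Q_k(p)=\inf\{x:F_k(x)\ge p\},\qquad Q_k^+(p)=\sup\{x:F_k(x)\le p\},
\]
with infinite values allowed at $p\in\{0,1\}$. Both are non-decreasing, and $Q_k(p)\le Q_k^+(p)\le Q_k(p')$ whenever $p<p'$. The learner is given $q,\delta\in(0,1)$ and $\lambda>\epsilon>0$. The only assumption on the instance is that $Q_k(q)\in[0,\lambda]$ for every $k$. We write $\bar q=\min(q,1-q)$, and logarithms are natural unless a base is shown.

\textbf{1-bit communication constraint.}
At each step, the learner uses the past feedback to choose an arm and a threshold $x$. An agent draws a reward $r$ from that arm and reports only $\mathbf 1\{r\le x\}$.

\textbf{$\epsilon$-relaxation.}
Let $k^*$ maximize $Q_k(q)$. The learner aims to return, with probability at least $1-\delta$, an arm in
\[
\A_\epsilon=\{k\in\A:Q_k(q)\ge Q_{k^*}(q)-\epsilon\}.
\]

\subsection{Summary of Contributions}
\label{sec:contrib}

We reprove the reliability theorem, the upper bound theorem and their combined corollary in \citet[Sections~3.3--3.4]{LS25}. Their lower bounds are separate results, which we do not revisit.
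\begin{itemize}
\item We remove the dependence on the theorem of \citet{GP24}. A one-loop search (Algorithm~\ref{alg:search}) has the required guarantee, and Appendix~\ref{app:search} proves this from a single drift inequality.
\item We shorten the deterministic analysis. In integer indices, the conversions between strict and non-strict inequalities on the grid are absorbed by a ceiling function. Eliminated arms are accounted for once, in inequality~\eqref{eq:key}, after which elimination and stopping each take one displayed line.
\item We treat the case of a quantile equal to $0$, which the original analysis overlooks (Remark~\ref{rem:same}).
\end{itemize}
The deterministic analysis applies to any search subroutine with the guarantee assumed by \citet{LS25}, so it covers their implementation as well as ours. Remark~\ref{rem:loglog} notes that a change of confidence schedule makes the logarithmic dependence on the gaps doubly logarithmic.

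\section{Algorithm and Upper Bound}

This section states the algorithm and its guarantees. Complete proofs are in Appendices~\ref{app:search}--\ref{app:upper}.

\subsection{Description of the Algorithm}

Fix an integer parameter $c\ge1$, and set $n=\lceil(c+1)\lambda/\epsilon\rceil$ and $\tilde\epsilon=\lambda/n$. We measure rewards in units of the grid spacing $\tilde\epsilon$. This rescaling does not affect $\A_\epsilon$, the ratio $\lambda/\epsilon$, or the gaps defined below. From now on, therefore,
\begin{equation}
\label{eq:units}
\tilde\epsilon=1,\qquad \lambda=n,\qquad \epsilon\ge c+1.
\end{equation}
Let $N=n+2$, and take the thresholds
\[
(x_0,x_1,\dots,x_N)=(-\infty,0,1,\dots,n,\infty),
\]
with $F_k(-\infty)=0$ and $F_k(\infty)=1$. For $0\le i<N$, \emph{cell} $i$ is the interval between $x_i$ and $x_{i+1}$. It is \emph{$(\tau,\gamma)$-good} for arm $k$ if
\begin{equation}
\label{eq:good}
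F_k(x_i)<\tau+\gamma\quad\text{and}\quad F_k(x_{i+1})>\tau-\gamma,
\end{equation}
or equivalently, if $[F_k(x_i),F_k(x_{i+1})]$ meets $(\tau-\gamma,\tau+\gamma)$.

The algorithm calls a subroutine $\QE(k,\tau,\gamma,\beta)$, where $\tau,\beta\in(0,1)$ and $0<\gamma\le\min(\tau,1-\tau)$. We say that the subroutine is \emph{valid with constant $C$} if it makes at most $C\gamma^{-2}\log(N/\beta)$ threshold queries to arm $k$ and returns a $(\tau,\gamma)$-good cell with probability at least $1-\beta$.

\begin{proposition}[Noisy binary search]
\label{prop:search}
Algorithm~\ref{alg:search} in Appendix~\ref{app:search} is valid with constant $33$.
\end{proposition}

In all statements below, the instance is arbitrary and Algorithm~\ref{alg:main} is run with any subroutine that is valid with some constant $C$.

\begin{algorithm}[t]
\caption{The elimination algorithm of \citet{LS25}, in integer indices}
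\label{alg:main}
\begin{algorithmic}[1]
\State $\A_1\gets\A$; \ $L_0(k)\gets1$ and $U_0(k)\gets n$ for all $k\in\A$
\For{$t=1,2,\dots$}
  \State \textbf{if} $\A_t=\varnothing$, \textbf{return} any arm \label{line:empty}
  \State \textbf{if} some $k\in\A_t$ has $U_{t-1}(a)\le L_{t-1}(k)+c$ for all $a\in\A_t\setminus\{k\}$, \textbf{return} $k$ \label{line:stop}
  \State $d_t\gets2^{1-t}\bar q$; \ $\beta_t\gets\delta d_t/(2|\A_t|)$
  \For{$k\in\A_t$}
    \State $L_t(k)\gets\max\{L_{t-1}(k),\ \QE(k,\,q-d_t/2,\,d_t/2,\,\beta_t)\}$
    \State $U_t(k)\gets\min\{U_{t-1}(k),\ \QE(k,\,q+d_t/2,\,d_t/2,\,\beta_t)\}$
  \EndFor
  \State $M_t\gets\max_{k\in\A_t}L_t(k)$; \ $\A_{t+1}\gets\{k\in\A_t:U_t(k)\ge M_t\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Good event]
\label{lem:event}
Let $E$ be the event that every call to $\QE$ returns a good cell. Then $\PP(E)\ge1-\delta$.
\end{lemma}
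\begin{proof}
Given the history before round $t$, the probability that some call in that round fails is at most $2|\A_t|\beta_t=\delta d_t$. Since $\sum_{t\ge1}d_t=2\bar q\le1$, a union bound finishes the proof.
\end{proof}

\begin{remark}[Relation to the original algorithm]
\label{rem:same}
The confidence bounds of \citet{LS25} are $\mathrm{LCB}_t=(L_t-1)\tilde\epsilon$ and $\mathrm{UCB}_t=U_t\tilde\epsilon$. Under this substitution, their initialization, updates, elimination rule and stopping test are exactly those of Algorithm~\ref{alg:main}.

The only addition is Line~\ref{line:empty}, which changes no pull. To see why it is needed, take two arms whose rewards are identically $0$. Only cell $0$ is good, so on $E$ both arms have $U_1=0<1=M_1$ and are eliminated. The original loop then never returns an arm, although the gaps are positive. (The strict inequality $\mathrm{LCB}_t(k)<Q_k(q)$ in the original analysis fails when $Q_k(q)=0$.) Appendix~\ref{app:correct} shows that, on $E$, the active set can become empty only if every arm is optimal.
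\end{remark}

\subsection{Anytime Quantile Bounds}

Write $\kappa_k=\lceil Q_k(q)\rceil$. We say that round $t$ is \emph{played} if the algorithm reaches its calls to $\QE$, and we call $k\in\A_t$ a \emph{leader} of that round if $L_t(k)=M_t$.

\begin{lemma}[Anytime quantile bounds]
\label{lem:bounds}
On $E$, the following hold in every played round $t$. For each $k\in\A_t$,
\begin{align}
Q_k^+(q-d_t)&\le L_t(k)\le\max\{1,\kappa_k\},\label{eq:L}\\
\kappa_k&\le U_t(k)\le\lceil Q_k(q+d_t)\rceil.\label{eq:U}
\end{align}
The set $\A_{t+1}$ is either empty or contains a leader of round $t$. Finally,
\begin{equation}
\label{eq:key}
Q_j^+(q-d_t)\le M_t\qquad\text{for every }j\in\A,\text{ active or not.}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

\subsection{Correctness}

The next statement needs no assumption on the gaps.

\begin{theorem}[Reliability]
\label{thm:correct}
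On $E$, any arm returned by Algorithm~\ref{alg:main} belongs to $\A_\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:correct}.
\end{proof}

\subsection{Upper Bound}

The number of pulls is governed by the following quantities.

\begin{definition}[Arm gaps; \citealp{LS25}]
\label{def:gaps}
For $k\notin\A_\epsilon$, let
\begin{equation}
\label{eq:gapbad}
\Delta_k=\sup\Big\{d\in[0,\bar q]:Q_k(q+d)\le\max_{j\in\A}Q_j^+(q-d)-\tilde\epsilon\Big\}.
\end{equation}
For $k\in\A_\epsilon$, let $\Delta_k=\max_{\A_\epsilon\subseteq S\subseteq\A}\Delta_k^{(S)}$, where
\begin{equation}
\label{eq:gapgood}
\Delta_k^{(S)}=\sup\Big\{d\in[0,\bar q]:d\le\min_{a\notin S}\Delta_a,\ \
\max_{a\in S\setminus\{k\}}Q_a(q+d)\le Q_k^+(q-d)+c\tilde\epsilon\Big\}.
\end{equation}
Here an empty minimum is $\infty$, an empty maximum is $-\infty$, and a gap is $0$ if no $d$ qualifies. Set
\[
\Delta=\max_{k\in\A_\epsilon}\Delta_k,\qquad D_k=\max\{\Delta_k,\Delta\}.
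\]
\end{definition}

Since quantile functions are monotone, the conditions in \eqref{eq:gapbad} and \eqref{eq:gapgood} hold for every positive $d$ strictly below the corresponding supremum.

\begin{theorem}[Upper bound]
\label{thm:upper}
On $E$, each arm $k$ with $D_k>0$ is pulled at most
\begin{equation}
\label{eq:perarm}
\frac{43\,C}{D_k^2}\log\frac{4KN}{\delta D_k}
\end{equation}
times. If $\Delta>0$, then on $E$ the algorithm stops, and its total number of pulls is
\begin{equation}
\label{eq:total}
O\left(\sum_{k\in\A}\frac1{D_k^2}\left(\log\frac1\delta+\log\frac1{D_k}+\log\frac{c\lambda K}{\epsilon}\right)\right),
\end{equation}
where the implied constant depends only on $C$.
\end{theorem}

When $\Delta=0$, the expression \eqref{eq:total} is infinite and there is nothing to bound. The proof, in Appendix~\ref{app:upper}, uses \eqref{eq:key} to show that arm $k$ is never pulled again after a round with $d_t<D_k$. Proposition~\ref{prop:search}, Lemma~\ref{lem:event} and Theorems~\ref{thm:correct} and~\ref{thm:upper} together give the main result.

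\begin{corollary}
\label{cor:main}
Run Algorithm~\ref{alg:main} with Algorithm~\ref{alg:search} as its subroutine. On every instance, it returns an arm outside $\A_\epsilon$ with probability at most $\delta$. If $\Delta>0$, then with probability at least $1-\delta$ it returns an arm in $\A_\epsilon$ within the number of pulls in \eqref{eq:total}, with an absolute implied constant.
\end{corollary}

\begin{remark}[Doubly logarithmic dependence]
\label{rem:loglog}
One may instead take $\beta_t=\delta/(2Kt(t+1))$, a standard type of schedule \citep[cf.][]{KKS13}. Lemma~\ref{lem:event} still holds because $\sum_t1/(t(t+1))=1$, and $\beta_t$ is otherwise used only to count pulls. Appendix~\ref{app:upper} shows that arm $k$ is pulled only in rounds with $d_t\ge D_k/2$, and these satisfy $t\le\log_2(2/D_k)$. Hence $\log(1/D_k)$ in \eqref{eq:total} becomes $\log\log(e/D_k)$. This answers the first of the two questions at the end of \citet[Section~4]{LS25}.
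\end{remark}

\begin{thebibliography}{99}

\bibitem[Burnashev and Zigangirov(1974)]{BZ74}
M.~V. Burnashev and K.~Sh. Zigangirov.
An interval estimation problem for controlled observations.
\emph{Problemy Peredachi Informatsii}, 10(3), 1974.

\bibitem[Even-Dar et~al.(2002)]{EMM02}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
PAC bounds for multi-armed bandit and Markov decision processes.
In \emph{COLT}, 2002.

\bibitem[Gretta and Price(2024)]{GP24}
L.~Gretta and E.~Price.
Sharp noisy binary search with monotonic probabilities.
In \emph{ICALP}, 2024. arXiv:2311.00840.

\bibitem[Hanna et~al.(2022)]{HYF22}
O.~A. Hanna, L.~F. Yang, and C.~Fragouli.
Solving multi-arm bandit using a few bits of communication.
In \emph{AISTATS}, 2022.

\bibitem[Horstein(1963)]{Hor63}
M.~Horstein.
Sequential transmission using noiseless feedback.
\emph{IEEE Transactions on Information Theory}, 9(3), 1963.

\bibitem[Howard and Ramdas(2022)]{HR22}
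S.~R. Howard and A.~Ramdas.
Sequential estimation of quantiles with applications to A/B testing and best-arm identification.
\emph{Bernoulli}, 28(3), 2022.

\bibitem[Karnin et~al.(2013)]{KKS13}
Z.~Karnin, T.~Koren, and O.~Somekh.
Almost optimal exploration in multi-armed bandits.
In \emph{ICML}, 2013.

\bibitem[Karp and Kleinberg(2007)]{KK07}
R.~M. Karp and R.~Kleinberg.
Noisy binary search and its applications.
In \emph{SODA}, 2007.

\bibitem[Lau and Scarlett(2025)]{LS25}
I.~Lau and J.~Scarlett.
Quantile multi-armed bandits with 1-bit feedback.
In \emph{ALT}, PMLR 272:664--699, 2025. arXiv:2502.06678.

\bibitem[Luong et~al.(2026)]{LSTTD26}
K.~Luong, D.~T. Son, H.~Ta, H.~T. Tran, and T.~Q. Dam.
Nearly optimal fixed-confidence best-arm identification with 1-bit feedback.
arXiv:2610.02771, 2026.

\bibitem[Nikolakakis et~al.(2021)]{NKSS21}
K.~E. Nikolakakis, D.~S. Kalogerias, O.~Sheffet, and A.~D. Sarwate.
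Quantile multi-armed bandits: Optimal best-arm identification and a differentially private scheme.
\emph{IEEE Journal on Selected Areas in Information Theory}, 2(2), 2021.

\bibitem[Sz\"or\'enyi et~al.(2015)]{SBWH15}
B.~Sz\"or\'enyi, R.~Busa-Fekete, P.~Weng, and E.~H\"ullermeier.
Qualitative multi-armed bandits: A quantile-based approach.
In \emph{ICML}, 2015.

\end{thebibliography}

\appendix

\section{Quantile Estimation Subroutine}
\label{app:search}

Algorithm~\ref{alg:search} keeps a probability vector on the cells and queries an endpoint of its median cell. Each visit to a bad cell tends to increase the weight of a cell where the CDF crosses $\tau$. That weight cannot exceed $1$, so bad visits cannot be frequent.

\begin{algorithm}[ht]
\caption{$\QE(k,\tau,\gamma,\beta)$}
\label{alg:search}
\begin{algorithmic}[1]
\State $\eta\gets\gamma/8$; \ $T\gets\lceil32\gamma^{-2}\log(N/\beta)\rceil$; \ $w_i\gets1/N$ for $0\le i<N$
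\For{$v=1,\dots,T$}
  \State Let $m=m_v$ be the least index with $\sum_{i\le m}w_i\ge1/2$
  \State Set $s_i=1$ for $i<m$ and $s_i=-1$ for $i>m$, and choose $s_m$ so that $\sum_iw_is_i=0$
  \State Set $j=m+1$ if $s_m\ge0$, and $j=m$ otherwise
  \State Pull arm $k$ and receive $Y=\mathbf 1\{r\le x_j\}$
  \State $w_i\gets w_i\big(1+\eta s_i(Y-\tau)\big)$ for all $i$
\EndFor
\State \Return the $\lceil T/2\rceil$-th smallest of $m_1,\dots,m_T$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
Since $N\ge3$ and $\gamma\le1$, we have $T\le33\gamma^{-2}\log(N/\beta)$. It remains to bound the error probability. Write $p_i=F_k(x_i)$, and call a cell \emph{bad} if it violates \eqref{eq:good}. As $p_0=0$ and $p_N=1$, we can fix a cell $i^*$ with $p_{i^*}\le\tau\le p_{i^*+1}$.

\textbf{The weights stay positive and sum to one.}
Suppose this holds at the start of a step. The cells strictly to the left of $m$ have total weight in $[\frac12-w_m,\frac12]$, and so do those strictly to the right. These two totals differ by at most $w_m$, so $|s_m|\le1$. Every multiplier is therefore at least $1-\eta>0$, and the sum is preserved because $\sum_iw_is_i=0$.

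\textbf{Drift.}
We claim that at every step,
\begin{equation}
\label{eq:drift}
s_{i^*}(p_j-\tau)\ge\gamma b_v,\qquad\text{where } b_v=\mathbf 1\{m_v\text{ is bad}\}.
\end{equation}
The choice of $j$ gives $s_i\ge0$ for $i<j$ and $s_i\le0$ for $i\ge j$. Thus both factors on the left of \eqref{eq:drift} are non-negative if $i^*<j$, and both are non-positive if $i^*\ge j$. This settles the case $b_v=0$. If $m$ is bad, there are two possibilities. If $p_m\ge\tau+\gamma$, then $i^*<m$, so $s_{i^*}=1$ and $p_j\ge\tau+\gamma$. If $p_{m+1}\le\tau-\gamma$, then $i^*>m$, so $s_{i^*}=-1$ and $p_j\le\tau-\gamma$. This proves \eqref{eq:drift}.

\textbf{Most visits are good.}
Let $W_v$ be the weight of $i^*$ after $v$ steps, and let $B_v=b_1+\dots+b_v$. Then $W_v=W_{v-1}(1+z)$, where $z=\eta s_{i^*}(Y-\tau)$. Since $|z|\le\eta\le\frac12$,
\[
\frac1{1+z}=1-z+\frac{z^2}{1+z}\le1-z+2\eta^2.
\]
The history $\mathcal H_{v-1}$ before step $v$ determines $b_v$, $s_{i^*}$ and $j$, and $\EE[Y\mid\mathcal H_{v-1}]=p_j$. Hence \eqref{eq:drift} gives
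\[
\EE\Big[\frac{W_{v-1}}{W_v}\,\Big|\,\mathcal H_{v-1}\Big]\le1-\eta\gamma b_v+2\eta^2\le\exp(2\eta^2-\eta\gamma b_v).
\]
So $\exp(\eta\gamma B_v-2\eta^2v)/W_v$ is a supermartingale with initial value $N$. As $W_T\le1$, it follows that $\EE\exp(\eta\gamma B_T)\le N\exp(2\eta^2T)$. By Markov's inequality and $\eta=\gamma/8$,
\[
\PP(B_T\ge T/2)\le N\exp\big(2\eta^2T-\eta\gamma T/2\big)=N\exp(-\gamma^2T/32)\le\beta.
\]

Finally, since $p_i$ is non-decreasing, a bad cell has only bad cells to its right or only bad cells to its left. If the returned median is bad, then $B_T\ge T/2$, which has probability at most $\beta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bounds} (Anytime Quantile Bounds)}
\label{app:bounds}

Let $l$ and $u$ be the cells returned by the two calls for arm $k$ in round $t$. On $E$, condition \eqref{eq:good} reads
\[
F_k(x_{l+1})>q-d_t,\qquad F_k(x_l)<q,\qquad F_k(x_{u+1})>q,\qquad F_k(x_u)<q+d_t.
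\]
These imply, respectively,
\[
Q_k^+(q-d_t)\le l,\qquad l-1<Q_k(q),\qquad Q_k(q)\le u,\qquad u-1<Q_k(q+d_t).
\]
For a finite threshold $x_i=i-1$, each implication follows from the definition of the quantile functions and the right-continuity of $F_k$. For an infinite threshold, the conclusion follows directly from $0\le Q_k(q)\le n$. Since $l$ and $u$ are integers,
\[
Q_k^+(q-d_t)\le l\le\kappa_k\le u\le\lceil Q_k(q+d_t)\rceil.
\]
Taking running maxima from $L_0(k)=1$ and running minima from $U_0(k)=n\ge\kappa_k$ gives \eqref{eq:L} and \eqref{eq:U}.

If $M_t=1$, every arm in $\A_t$ is a leader. If $M_t>1$, every leader $k$ survives, because $M_t\le\kappa_k\le U_t(k)$. Thus a non-empty $\A_{t+1}$ contains a leader. Its lower index cannot decrease, so $M_t$ is non-decreasing over the played rounds.

For $j\in\A_t$, inequality \eqref{eq:key} follows from \eqref{eq:L}. If $j$ was eliminated in a round $t'<t$, then
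\[
Q_j^+(q-d_t)\le\kappa_j\le U_{t'}(j)<M_{t'}\le M_t.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:correct} (Reliability)}
\label{app:correct}

If $Q_{k^*}(q)=0$, every arm is optimal. Otherwise $\kappa_{k^*}\ge1$, and \eqref{eq:L}--\eqref{eq:U} give $M_t\le\kappa_{k^*}\le U_t(k^*)$ whenever $k^*$ is active in a played round. So $k^*$ is never eliminated, and any output $\hat k$ comes from Line~\ref{line:stop}, say at the start of round $t$. If $\hat k\ne k^*$, then
\[
Q_{k^*}(q)\le U_{t-1}(k^*)\le L_{t-1}(\hat k)+c\le Q_{\hat k}(q)+1+c\le Q_{\hat k}(q)+\epsilon.
\]
The first and third inequalities follow from \eqref{eq:U} and \eqref{eq:L}, or from the initialization if $t=1$. The second is the stopping test, and the last is \eqref{eq:units}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper} (Upper Bound)}
\label{app:upper}

Assume $E$, and let $t$ be a played round. By \eqref{eq:U}, for an active arm $a$, any integer upper bound on $Q_a(q+d_t)$ is also an upper bound on $U_t(a)$.

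\textbf{Elimination.}
Suppose that $k\in\A_t\setminus\A_\epsilon$ and $d_t<\Delta_k$. By \eqref{eq:gapbad} and \eqref{eq:key},
\[
Q_k(q+d_t)\le\max_{j\in\A}Q_j^+(q-d_t)-1\le M_t-1.
\]
Hence $U_t(k)\le M_t-1$, and $k\notin\A_{t+1}$.

\textbf{Stopping.}
Suppose that $d_t<\Delta$. We show that round $t+1$ is not played, which is clear if $\A_{t+1}$ is empty. Otherwise, write $\Delta=\Delta_j^{(S)}$ with $j\in\A_\epsilon\subseteq S$. Every $a\notin S$ lies outside $\A_\epsilon$ and has $\Delta_a\ge\Delta>d_t$, so the previous paragraph gives $\A_{t+1}\subseteq S$. Let $k=j$ if $j\in\A_{t+1}$, and otherwise let $k\in\A_{t+1}$ be a leader of round $t$. Every $a\in\A_{t+1}\setminus\{k\}$ then lies in $S\setminus\{j\}$, and so
\[
Q_a(q+d_t)\le Q_j^+(q-d_t)+c\le L_t(k)+c.
\]
The first inequality is \eqref{eq:gapgood}. The second is \eqref{eq:L} if $k=j$, and \eqref{eq:key} otherwise. Hence $U_t(a)\le L_t(k)+c$, and $k$ passes the test in Line~\ref{line:stop}. In particular, the algorithm stops if $\Delta>0$.

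\textbf{Counting pulls.}
Fix any arm $k$ with $D_k>0$, and note that $D_k=\Delta$ if $k\in\A_\epsilon$. By the last two paragraphs, $k$ is pulled in round $t+1$ only if $d_t\ge D_k$. Since $d_{t+1}=d_t/2$ and $d_1=\bar q\ge D_k$, every round $t$ in which $k$ is pulled has $d_t\ge D_k/2$. Its two calls in such a round use at most $8Cd_t^{-2}\log(N/\beta_t)$ pulls. As $d_t^{-2}$ grows by a factor of $4$ per round, the number of pulls of $k$ is at most
\[
\sum_{t:\,d_t\ge D_k/2}\frac{8C}{d_t^2}\log\frac{2KN}{\delta d_t}
\le8C\cdot\frac43\cdot\frac4{D_k^2}\log\frac{4KN}{\delta D_k}
\le\frac{43\,C}{D_k^2}\log\frac{4KN}{\delta D_k}.
\]
This is \eqref{eq:perarm}. Summing over $k$ gives \eqref{eq:total}, because $N\le(c+1)\lambda/\epsilon+3\le5c\lambda/\epsilon$, and the constant inside the logarithm is absorbed by $\log(1/D_k)\ge\log2$. \hfill$\square$

\end{document}
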